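# One-Peer Exponential Graph Is Provably Efficient at Every Size, without Smoothness or Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

On the one-peer exponential graph, each of $n$ nodes sends a single message per iteration. Ying et al. proved that decentralized momentum SGD (DmSGD) has linear speedup on this graph under three hypotheses: $n$ is a power of two, the local gradients stay uniformly close to their mean, and the costs are smooth. Later work avoids the first two by replacing the graph or the algorithm.

We keep both the graph and the algorithm, drop the first two hypotheses, and relax the third. For every $n$ and arbitrarily heterogeneous weakly convex costs with bounded subgradient jumps, DmSGD finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations, and heterogeneity does not enter the leading term. For smooth costs the complexity is $O(\sigma^2/(n\epsilon^4)+\log(n)/\epsilon^3)$. For even $n$ we match the heterogeneity term with a lower bound. That bound also shows that the momentum must approach one: any fixed momentum loses linear speedup on smooth costs and needs $\Omega(\epsilon^{-5})$ iterations without smoothness.

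## 1 Introduction

Decentralized training replaces the global average of parallel SGD by averages between neighbors. Two quantities measure the resulting trade-off. The **per-iteration communication** counts the peers that a node contacts. The **transient iterations** count the steps before the method converges as fast as parallel SGD.

The **one-peer exponential graph** [3] uses one peer per step and a fixed schedule of period $\lceil\log_2 n\rceil$. Ying et al. [1] showed that DmSGD on this graph has $O(n^3\log^4n)$ transient iterations. Their proof needs each period to compute the exact average, which restricts $n$ to powers of two. It also needs smooth costs and a uniform bound on data heterogeneity. That bound already fails for least squares when two nodes have different Hessians, and smoothness excludes hinge losses and $\ell_1$ penalties.

This paper shows that the unchanged method, with constant learning rate and momentum, works without these restrictions. Our contributions are as follows.

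- For **every network size**, one period of the graph shrinks disagreement by a factor of at least $3$. Song et al. [4] list this consensus rate as unknown.
- We prove convergence for every $n$ and every momentum, **without bounded heterogeneity and without smoothness**. With tuned momentum, heterogeneity affects only a lower-order term. We know of no earlier finite-time guarantee for a gossip method in this generality.
- For even $n$, we prove a **matching lower bound** on the heterogeneity term. It determines the complexity of DmSGD on smooth, arbitrarily heterogeneous costs, and it shows that fixed momentum does not suffice.

**Table 1.** Methods with $O(1)$ peers per iteration. Transient iterations refer to smooth non-convex costs. The last two rows use tuned momentum.

| Method and topology | Size $n$ | Heterogeneity | Trans. iters. | Nonsmooth costs |
|---|---|---|---|---|
| DmSGD, one-peer exp. [1] | power of 2 | bounded | $O(n^3\log^4n)$ | not covered |
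| DSGD, CECA or Base graph [5, 6] | any | bounded | $\tilde O(n^3)$ | not covered |
| Tracking, one-peer exp. [4] | power of 2 | arbitrary | $O(n^3\log^6n)$ | not covered |
| Tracking, EquiDyn [4] | any | arbitrary | $O(n^3)$ | not covered |
| Push-pull, trees [8] | any | arbitrary | $\tilde O(n)$ | not covered |
| **DmSGD, one-peer exp.** | any | bounded | $O(n^{5/3}\log^{8/3}n)$ | $O(\epsilon^{-4})$ |
| **DmSGD, one-peer exp.** | any | arbitrary | $O(n^3\log^4n)$ | $O(\epsilon^{-4})$ |

## 2 Decentralized Momentum SGD Revisited and Related Works

**Problem.** Nodes $0,\dots,n-1$, with $n\ge2$, minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. They start from a common point $x^{(0)}$ with $f(x^{(0)})-\inf f\le\Delta$.

**Network topology and weights.** Let $\tau=\lceil\log_2n\rceil$, and let $P$ be the $n\times n$ cyclic shift. The one-peer exponential graph has the doubly stochastic weights
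$$W^{(k)}=\tfrac12\big(I+P^{\,2^{k\bmod\tau}}\big).$$

**DmSGD.** We study Algorithm 1 of [1], which follows [2]. Given $\gamma>0$, $\beta\in[0,1)$ and $m_i^{(0)}=0$, node $i$ samples $g_i^{(k)}$ at $x_i^{(k)}$ and sets
$$m_i^{(k+1)}=\sum_jW^{(k)}_{ij}\big(\beta m_j^{(k)}+g_j^{(k)}\big),\qquad x_i^{(k+1)}=\sum_jW^{(k)}_{ij}\big(x_j^{(k)}-\gamma m_j^{(k)}\big).\tag{1}$$
A bar denotes the mean over nodes.

**Assumptions.** We use two.

**A.1** [Weak convexity and bounded jumps] Each $f_i+\frac L2\|\cdot\|^2$ is convex and finite. Moreover, $\|u-v\|\le L\|x-y\|+G$ whenever $u\in\partial f_i(x)$ and $v\in\partial f_i(y)$.

**A.2** [Gradient noise] Given the past, the samples $g_i^{(k)}$ are independent across nodes. Each has mean $h_i^{(k)}\in\partial f_i(x_i^{(k)})$ and variance at most $\sigma^2$.

For $G=0$, A.1 is exactly $L$-smoothness. For $G>0$ it covers, for example, any $L$-smooth function plus a convex $G/2$-Lipschitz function. The costs themselves need not be Lipschitz.

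**Heterogeneity.** Fix $b\ge0$ and $\delta\in[0,L]$ such that every $x$ admits $u_i\in\partial f_i(x)$ with
$$\Big(\frac1n\sum_i\|u_i-\bar u\|^2\Big)^{1/2}\le b+\delta\|x-x^{(0)}\|.\tag{2}$$
This is **not an additional assumption**. By A.1, it always holds with $\delta=L$ and with $b$ equal to $G$ plus the left side at $x^{(0)}$. The bounded heterogeneity assumed in [1] is the case $\delta=0$.

**Convergence.** Following [12], we use the Moreau envelope $\varphi(x)=\min_y\{f(y)+L\|y-x\|^2\}$, whose minimizer we denote by $\hat x$. We use the standard facts [12, 14] that $\nabla\varphi(x)=2L(x-\hat x)\in\partial f(\hat x)$ and that $x\mapsto\hat x$ is $2$-Lipschitz. Our criterion is
$$\mathcal R_T=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla\varphi(\bar x^{(k)})\|^2.$$
If $G=0$, then $\frac12\|\nabla\varphi\|\le\|\nabla f\|\le\frac32\|\nabla\varphi\|$, so this is the criterion of [1] up to constants. For $n=2^\tau$, $G=\delta=0$ and fixed $\beta$, Theorem 1 of [1] gives
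$$\mathcal R_T=O\Big(\frac{\sigma^2}{\sqrt{nT}}+\frac{n\tau\sigma^2}T+\frac{n\tau^2b^2}T\Big).$$

**Linear speedup and transient iterations.** On smooth problems with $\epsilon^2/(L\Delta)$ below an absolute constant, every algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ samples to reach $\mathbb E\|\nabla f\|\le\epsilon$ in the worst case [17]. A method has linear speedup when $O(L\Delta\sigma^2/(n\epsilon^4))$ iterations suffice. Its transient iteration complexity is the horizon from which this holds, with only the dependence on $n$ displayed.

### 2.1 Related Works

**One-peer topologies.** EquiDyn [4], CECA [5] and the Base-$(k+1)$ graph [6] handle arbitrary $n$ through new communication schemes. The works [18, 19] show that the effect of noise depends on the whole spectrum of the weights. Lemma 1(b) applies that idea to the one-peer schedule.

**Unbounded heterogeneity.** The usual remedy is a correction such as gradient tracking; see [4, 7, 20] for time-varying graphs. For federated averaging, [11] replaces the uniform bound by lower bounds on the individual costs. The closest precedent is Cheng et al. [10], who showed that momentum removes the assumption from federated averaging. Their method has a server that computes a global momentum, and it uses separate local and global learning rates. Recursion (1) has neither.

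**Nonsmooth costs.** The envelope analysis is due to Davis and Drusvyatskiy [12]. Mai and Johansson [13] extended it to momentum on one node by also tracking the function value, and we build on both. Chen et al. [14] treat decentralized weakly convex problems with constraints. They assume uniformly bounded subgradients, which bounds the heterogeneity, and that bound multiplies their leading term. Recent lower bounds show that order $\epsilon^{-4}$ is necessary even with exact subgradients [15], and even with parallel queries [16].

**Note.** For smooth costs, tree-based push-pull [8] and gradient accumulation with repeated gossip [9] reach $\tilde O(n)$ transient iterations. We do not improve that figure; those are different algorithms, and their analyses require smoothness. Also, A.1 does not cover general ReLU networks.

## 3 One-Peer Exponential Graph Averages Well at Every Size

Let $J=\frac1n\mathbf 1\mathbf 1^T$, and write $\Phi_{k,\ell}=W^{(k-1)}\cdots W^{(k-\ell)}-J$ for the residue of $\ell$ consecutive steps.

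**Lemma 1 (Periodic contraction).** *Let $n\ge2$ and $\nu=2^\tau-n$. For every integer $k$:*

*(a) $\|\Phi_{k,\tau}\|_2\le2^{-\tau}\min\{\nu,n-\nu\}\le\frac13$, and hence $\|\Phi_{k,\ell}\|_2\le3^{-\lfloor\ell/\tau\rfloor}$.*

*(b) $\sum_{\ell\ge1}(\ell-1)^2\,\frac1n\|\Phi_{k,\ell}\|_F^2\le49$.*

(The proof is in Appendix A.)

**Remark 1.** For $\nu=0$, part (a) is the exact averaging of [1]. For $\nu>0$, exact averaging never occurs, because every product has dyadic entries and $1/n$ is not dyadic (compare [21]). Part (b) will remove the factor $\tau$ from the noise term.

## 4 DmSGD with One-Peer Exponential Graph

For a target accuracy $\epsilon>0$, define
$$\Gamma=G+\epsilon,\qquad B=b+\frac{\delta\Delta}\epsilon,\qquad V=\frac{\sigma^2}n+\tau\Gamma^2+\sigma^{1/2}\Gamma^{3/2}.$$
Here $B$ bounds the heterogeneity within distance $\Delta/\epsilon$ of the start, and $V$ does not involve heterogeneity.

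**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Assume A.1 and A.2. Let $n\ge2$, $\beta\in[0,1)$ and $\epsilon(b+\Gamma)\le L\Delta$. Set*
$$K=\frac1{1-\beta}+\frac V{\epsilon^2}+\frac\Gamma{\epsilon^2}\Big((1-\beta)\sigma+\tau(1-\beta^\tau)B\Big).$$
*Then DmSGD over the one-peer exponential graph, run with*
$$\gamma=\frac{c(1-\beta)}{LK},\qquad T=\Big\lceil\frac{KL\Delta}{c\,\epsilon^2}\Big\rceil,$$
*satisfies $\mathcal R_T\le C\epsilon^2$.* (The proof is in Appendix B.)

**Tuned momentum.** Take $1-\beta=1/K_\star$, where $K_\star=V/\epsilon^2+\tau\sqrt{\Gamma B}/\epsilon\ge1$. We have $1-\beta^\tau\le\tau(1-\beta)$ and $K_\star^2\ge\Gamma\max\{\sigma,\tau^2B\}/\epsilon^2$, so $K\le4K_\star$. This gives the first bound below. The other two follow from $B\le2L\Delta/\epsilon$.

**Corollary 1.** *With tuned momentum, the horizon in Theorem 1 is*
$$T=O\Big(\frac{L\Delta V}{\epsilon^4}+\frac{\tau L\Delta\sqrt{\Gamma B}}{\epsilon^3}\Big).\tag{3}$$
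*In particular, for arbitrarily heterogeneous costs,*
$$T=O\Big(\frac{L\Delta V}{\epsilon^4}+\frac{\tau\,\Gamma^{1/2}(L\Delta)^{3/2}}{\epsilon^{7/2}}\Big).\tag{4}$$
*If the costs are also smooth and $\epsilon\sigma\le L\Delta$, then*
$$T=O\Big(\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{\tau(L\Delta)^{3/2}}{\epsilon^3}\Big).\tag{5}$$

**Remark 2 (Smooth costs).** For large $T$, (5) reads
$$\mathcal R_T=O\Big(\sigma\sqrt{\tfrac{L\Delta}{nT}}+L\Delta\big(\tfrac\tau T\big)^{2/3}\Big).$$
Thus **DmSGD has linear speedup after $O(n^3\log^4n)$ iterations, for every $n$ and with no heterogeneity bound**. This is below the $O(n^3\log^6n)$ listed in [4] for gradient tracking on the same graph.

**Remark 3 (Nonsmooth costs).** As $\epsilon\to0$, the leading coefficient $V$ tends to $\sigma^2/n+\tau G^2+\sigma^{1/2}G^{3/2}$, however different the local costs are. It is $O(\sigma^2/n)$ when $n\le(\sigma/G)^{3/2}$, so linear speedup persists in that range.

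**Remark 4 (The setting of [1]).** Let $G=\delta=0$, and compare each term of $K$ with $\sigma^2/(n\epsilon^2)$. This gives the following transient iteration complexities.

| | Homogeneous | Bounded heterogeneity |
|---|---|---|
| [1], $n=2^\tau$, fixed $\beta$ | $O(n^3\log^2n)$ | $O(n^3\log^4n)$ |
| Theorem 1, any $n$, fixed $\beta$ | $O(n^3)$ | $O(n^3\log^4n)$ |
| Corollary 1, any $n$ | $O(n^{5/3})$ | $O(n^{5/3}\log^{8/3}n)$ |

## 5 The Heterogeneity Term Is Tight

A single problem forces the heterogeneity terms of both Theorem 1 and Corollary 1, whatever the learning rate and momentum.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge6$ be even, and let $L,G,\Delta,b,\delta,\epsilon$ satisfy $\delta\le L$, $\epsilon^2\le c_0L\Delta$ and $B\ge C_0\Gamma$. There is a noiseless problem on $\mathbb R^4$ that satisfies A.1 and (2), with convex $f$ and initial gap $\Delta$, such that for all $\gamma>0$, $\beta\in[0,1)$ and $T\ge4\tau$,*
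$$\mathcal R_T\le\epsilon^2\quad\Longrightarrow\quad T\ge c_0\frac{L\Delta}{\epsilon^2}\Big(\frac{\tau\sqrt{\Gamma B}}\epsilon+\frac{\tau(1-\beta^\tau)\Gamma B}{\epsilon^2}\Big).$$
(The proof is in Appendix C.)

**Remark 5.** Take $G=0$ and $\delta=L$. Together with [17], Theorem 2 shows that both terms of (5) are tight for DmSGD with constant parameters, including the factor $\log n$. For even $n$, the transient iteration complexity without a heterogeneity bound is therefore $\Theta(n^3\log^4n)$.

**Remark 6.** Fix $\beta$, and take $b=0$ and $\delta=L$. For smooth costs, Theorem 2 gives $T=\Omega(\tau(L\Delta)^2/\epsilon^4)$, so linear speedup fails at every accuracy. For $G>0$ it gives $T=\Omega(\tau G(L\Delta)^2/\epsilon^5)$. Hence **letting the momentum approach one improves the exponent from $5$ to $4$**.

## 6 Conclusion and Future Works

DmSGD over the one-peer exponential graph converges at every network size on arbitrarily heterogeneous, possibly nonsmooth costs. Momentum close to one moves heterogeneity out of the leading term, and the remaining heterogeneity term is tight for even $n$.

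We have not shown that the terms $\tau G^2$ and $\sigma^{1/2}G^{3/2}$ are tight. Our tuning uses the problem constants, and we report no experiments. An adaptive choice of momentum and a lower bound for odd $n$ are natural next steps.

## Appendix A Proof of Lemma 1

Double stochasticity gives $\|\Phi_{k,\ell}\|_2\le1$ and $\Phi_{k,\ell+\ell'}=\Phi_{k,\ell}\Phi_{k-\ell,\ell'}$. Note that $0\le\nu<n$.

**(a)** The weight matrices commute. By binary expansion, any $\tau$ consecutive ones multiply to $2^{-\tau}\sum_{0\le j<n+\nu}P^j$. On $\mathbf 1^\perp$ we have $\sum_{0\le j<n}P^j=0$, so there the product equals
$$2^{-\tau}\sum_{0\le j<\nu}P^j=-2^{-\tau}\sum_{\nu\le j<n}P^j.$$
Each $P^j$ is an isometry, and $\Phi_{k,\tau}\mathbf 1=0$. Hence $\|\Phi_{k,\tau}\|_2\le\min\{\nu,n-\nu\}/(n+\nu)\le1/3$.

**(b)** For $\ell\le\tau$, consecutive hops are distinct powers of two. The product of $\ell$ consecutive matrices is therefore $2^{-\ell}\sum_{j\in A}P^j$, where $A$ is a set of distinct integers in $[0,2n)$. Its entries are at most $2^{1-\ell}$ and its rows sum to one. Subtracting $J$ lowers the Frobenius norm, so $\frac1n\|\Phi_{k,\ell}\|_F^2\le2^{1-\ell}$.

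For $q\tau\le\ell<(q+1)\tau$ with $q\ge1$, split off one period and apply (a) to the rest. This gives $\frac1n\|\Phi_{k,\ell}\|_F^2\le9^{1-q}2^{1-\tau}$. The sum in (b) is thus at most
$$\sum_{j\ge0}j^22^{-j}+\tau^32^{1-\tau}\sum_{q\ge1}(q+1)^29^{1-q}\le6+8\cdot5.3<49.\qquad\blacksquare$$

## Appendix B Proof of Theorem 1

### B.1 Notations and preliminaries

**Normalization.** Dividing the costs by $L$ and multiplying $\gamma$ by $L$ leaves the models unchanged. We therefore take $L=1$, so that $\delta\le1$. Assume $c\le1/32$. The symbol $\lesssim$ hides absolute constants that do not depend on $c$.

**Notations.** From now on, time is a subscript. Bold letters stack the vectors of all nodes, with inner product $\langle\mathbf u,\mathbf v\rangle=\frac1n\sum_i\langle u_i,v_i\rangle$ and the associated norm. A single vector is identified with its $n$ copies. Write
$$|u|=(\mathbb E\|u\|^2)^{1/2},\qquad\operatorname{avg}X_k=\frac1T\sum_{k=0}^{T-1}\mathbb EX_k,\qquad[u]=(\operatorname{avg}\|u_k\|^2)^{1/2}.$$
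All second moments are finite, since subgradients grow at most linearly. For $k<0$ we set $\mathbf x_k=\bar x_k=x^{(0)}$, and all other vector sequences vanish. Delaying one of the latter does not increase $[\cdot]$.

**Parameters.** Put
$$\alpha=1-\beta,\quad\eta=\frac\gamma\alpha=\frac cK,\quad N=\eta T,\quad s_j=\frac{1-\beta^j}\alpha,\quad\kappa=\tau s_\tau.$$
Let $H$ be the least positive multiple of $\tau$ with $H^2\Gamma\ge\sigma$. Then $\kappa\le H^2$ and $H\le\tau+\sqrt{\sigma/\Gamma}$. The definitions of $K$ and $T$, with the condition on $\epsilon$, give
$$\eta\le c\alpha,\qquad\eta\Big(H\Gamma^2+\frac{\sigma^2}n\Big)\le c\epsilon^2,\qquad\gamma\big(\sigma+\kappa(B+\Gamma)\big)\le\frac{c\epsilon^2}\Gamma,\tag{6}$$
$$1\le\frac\Delta{\epsilon^2}\le N\le\frac{2\Delta}{\epsilon^2},\qquad B+\Gamma\le2N\epsilon,\qquad N\le\alpha T,\qquad H\le T.\tag{7}$$

**Auxiliary recursions.** As in [1, 2], we use an extrapolated mean. Set $w_k=-\eta\bar m_k$ and $z_k=\bar x_k+w_k$. Averaging (1) gives
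$$\bar x_{k+1}=\bar x_k+\alpha w_k,\qquad w_{k+1}=\beta w_k-\eta\bar g_k,\qquad z_{k+1}=z_k-\eta\bar g_k.\tag{8}$$
We also use a slowly moving anchor. Let $\zeta_0=x^{(0)}$ and $\zeta_{k+1}=\zeta_k+4\eta a_k$, where $a_k=\bar x_k-\zeta_k$. Finally, let
$$r_k=z_k-\hat z_k,\qquad\mathbf e_k=\mathbf x_k-\bar x_k,\qquad\mathbf p_k=\mathbf h_k-\bar h_k.$$
The proof relates five numbers:
$$Y=\epsilon+[r]+[w]+[a],\qquad M=\max_{k<T}|\mathbf e_k|,\qquad S=\max_{k<T}|\mathbf p_k|,$$
$$U=G+Y+M,\qquad Q=\max\{0,-\operatorname{avg}\langle w_k,\bar h_k\rangle\}.$$

**An inexact subgradient inequality.** Let $F(\mathbf x)=\frac1n\sum_if_i(x_i)$. Apply weak convexity at $\bar x_k$. By A.1, the stacked subgradients there differ from $\mathbf h_k$ by at most $G+\|\mathbf e_k\|$. Hence
$$F(\mathbf x_k)\ge f(\bar x_k)+\langle\mathbf p_k,\mathbf e_k\rangle-\big(G+\tfrac32\|\mathbf e_k\|\big)\|\mathbf e_k\|.\tag{9}$$
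Weak convexity at $\mathbf x_k$ gives $f(y)\ge F(\mathbf x_k)+\langle\mathbf h_k,y-\mathbf x_k\rangle-\frac12\|y-\mathbf x_k\|^2$. When we insert (9), the terms $\langle\mathbf p_k,\mathbf e_k\rangle$ cancel. Thus, for every $y$,
$$\langle\bar h_k,\bar x_k-y\rangle\ge f(\bar x_k)-f(y)-\tfrac12\|\bar x_k-y\|^2-\rho_k,\tag{10}$$
where $\rho_k=(G+2\|\mathbf e_k\|)\|\mathbf e_k\|$ satisfies $\operatorname{avg}\rho_k\le2UM$.

**Main idea.** We want $Y\lesssim\epsilon$. The descent lemma bounds $Y$ in terms of $Q$. It also bounds the distance travelled, and hence the heterogeneity $S$ that the algorithm actually meets.

For momentum near one, $Q$ must be charged to the decrease of $F$. Consecutive iterates are unsuitable for this, because each gossip step moves the nodes by an amount proportional to $S$. We instead compare iterates that are $H$ steps apart. The weights then repeat, so the slowly varying part of the heterogeneity cancels. Applying convexity at a time lag is the device behind Zames–Falb multipliers [22]; here the lag is matched to the period of the graph.

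### B.2 Descent lemma

**Lemma 2.** *We have*
$$Y^2\lesssim\epsilon^2+Q+UM+\eta U^2,\qquad S\lesssim\frac{B+\Gamma}\epsilon\,(Y+M).$$

**Proof.** Since $2r_k\in\partial f(\hat z_k)=\frac1n\sum_i\partial f_i(\hat z_k)$, A.1 gives $\|\bar h_k-2r_k\|\le G+\|\mathbf x_k-\hat z_k\|$. With A.2 and (6), this yields
$$[\bar h]\le3U,\qquad\eta[\bar g]^2\le9\eta U^2+\epsilon^2.\tag{11}$$

*Bound on $w$.* Square the recursion for $w_k$ and sum. Since $w_0=0$ and $1-\beta^2\ge\alpha$,
$$[w]^2\le\frac\eta\alpha\big(2Q+\eta[\bar g]^2\big)\le c\big(2Q+\eta[\bar g]^2\big).\tag{12}$$

*Bound on $r$.* We have $\bar x_k-\hat z_k=r_k-w_k$, and weak convexity gives
$$f(\bar x_k)-f(\hat z_k)\ge\langle2r_k,r_k-w_k\rangle-\tfrac12\|r_k-w_k\|^2.$$
So (10) with $y=\hat z_k$ implies
$$\langle\bar h_k,r_k\rangle\ge\|r_k\|^2-\|w_k\|^2+\langle\bar h_k,w_k\rangle-\rho_k.$$
Using $\hat z_k$ as a candidate in the definition of $\varphi(z_{k+1})$ gives
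$$\varphi(z_{k+1})\le\varphi(z_k)-2\eta\langle r_k,\bar g_k\rangle+\eta^2\|\bar g_k\|^2.$$
Take expectations and sum. As $\varphi(z_0)-\inf\varphi\le\Delta$,
$$[r]^2\le\frac\Delta{2N}+[w]^2+Q+2UM+\frac\eta2[\bar g]^2.\tag{13}$$

*Bound on $a$.* The point $\zeta_{k+1}$ lies on the segment from $\zeta_k$ to $\bar x_k$. Weak convexity on this segment gives
$$f(\bar x_k)-f(\zeta_k)\ge\frac{f(\zeta_{k+1})-f(\zeta_k)}{4\eta}-\tfrac12\|a_k\|^2.$$
Let $v_k=z_k-\zeta_k=a_k+w_k$. Then (10) with $y=\zeta_k$ implies
$$-\operatorname{avg}\langle\bar h_k,v_k\rangle\le\frac\Delta{4N}+[a]^2+Q+2UM.$$
Next, $v_{k+1}=v_k-\eta\bar g_k-4\eta a_k$. Since $2\langle a_k,v_k\rangle\ge\|a_k\|^2-\|w_k\|^2$ and $32\eta\le1$,
$$|v_{k+1}|^2-|v_k|^2\le-2\eta\,\mathbb E\langle\bar h_k,v_k\rangle-3\eta|a_k|^2+4\eta|w_k|^2+2\eta^2|\bar g_k|^2.\tag{14}$$
Sum over $k<T$ and use $v_0=0$ to obtain
$$[a]^2\le\frac\Delta{2N}+2Q+4UM+4[w]^2+2\eta[\bar g]^2.$$
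Together with (11)–(13) and $\Delta/N\le\epsilon^2$, this proves the first claim.

*Bound on $S$.* Sum (14) up to any $k\le T$, drop the term in $a_k$, and apply Cauchy–Schwarz and (11):
$$|v_k|^2\lesssim N(UY+\eta U^2).$$
By (6), $\eta G\le\epsilon$, so $\eta U\le2(Y+M)$. Therefore $|v_k|\lesssim\sqrt{NU(Y+M)}\le U+N(Y+M)$.

Also $|\zeta_k-x^{(0)}|\le4N[a]$. By (8), $\bar x_k$ is a convex combination of $z_0,\dots,z_k$. It follows that
$$|\bar x_k-x^{(0)}|\lesssim G+N(Y+M).$$
Finally, (2) and A.1 give $\|\mathbf p_k\|\le b+\delta\|\bar x_k-x^{(0)}\|+G+\|\mathbf e_k\|$. Hence $S\lesssim b+G+(1+\delta N)(Y+M)$. The second claim follows from $Y\ge\epsilon$ and $N\le2\Delta/\epsilon^2$. $\blacksquare$

### B.3 Consensus lemma

Write $Du_k=u_k-u_{k-H}$.

**Lemma 3.** *We have $M\le\gamma(3\kappa S+7\sigma)$. If $\alpha H\le1$, then also*
$$[D\mathbf e]\lesssim\gamma\big(H^2U+\kappa S\sqrt{H/T}\big).$$

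**Proof.** Unrolling (1) gives
$$\mathbf x_k=x^{(0)}-\gamma\sum_{\ell\ge1}s_{\ell-1}(\Phi_{k,\ell}+J)\,\mathbf g_{k-\ell}.\tag{15}$$
With $\boldsymbol\xi_k=\mathbf g_k-\mathbf h_k$, we obtain
$$\mathbf e_k=-\gamma\sum_{\ell\ge1}s_{\ell-1}\Phi_{k,\ell}\,\mathbf p_{k-\ell}-\gamma\sum_{\ell\ge1}s_{\ell-1}\Phi_{k,\ell}\,\boldsymbol\xi_{k-\ell}.\tag{16}$$
The noise vectors are orthogonal across nodes and times, and $s_{\ell-1}\le\ell-1$. By Lemma 1(b), the second term has $|\cdot|$-norm at most $7\gamma\sigma$. For the first term, $s_{(q+1)\tau}\le(q+1)s_\tau$ gives
$$\sum_{\ell\ge1}s_{\ell-1}3^{-\lfloor\ell/\tau\rfloor}\le\kappa\sum_{q\ge0}(q+1)3^{-q}\le3\kappa.$$
Lemma 1(a) now yields the bound on $M$.

Because $\tau$ divides $H$, we have $\Phi_{k-H,\ell}=\Phi_{k,\ell}$. So $D$ passes through the first sum in (16), and Minkowski's inequality gives
$$[D\mathbf e]\le\gamma\big(3\kappa[D\mathbf p]+14\sigma\big).$$
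By A.1 and (8), for every $l\ge1$,
$$\big(\operatorname{avg}\|\mathbf p_k-\mathbf p_{\max\{k-l,0\}}\|^2\big)^{1/2}\le G+2M+\alpha l[w].\tag{17}$$
Take $l=H$. The difference in (17) equals $D\mathbf p_k$ for $k\ge H$, and $D\mathbf p_k-\mathbf p_0$ for $k<H$. Thus $[D\mathbf p]\le2U+S\sqrt{H/T}$. The claim follows from $\kappa\le H^2$ and $\sigma\le H^2\Gamma\le H^2U$. $\blacksquare$

### B.4 Energy lemma

**Lemma 4.** *We have*
$$Q\lesssim\epsilon^2+UM+\eta HU^2+\frac{S(M+\gamma\kappa S)}N.$$

**Proof.** Assume $Q>0$. Splitting $w_k=-\eta\sum_{j\ge1}\beta^{j-1}\bar g_{k-j}$ into mean and noise gives
$$[w]\le\frac\eta\alpha[\bar h]+\frac{\eta\sigma}{\sqrt{n\alpha}}.\tag{18}$$
If $\alpha H>1$, then (6), (11) and (18) give $Q\le[w][\bar h]\lesssim\eta HU^2+\epsilon^2$, and we are done.

Now let $\alpha H\le1$. By (8),
$$D\bar x_k=\alpha H(w_k+\omega_k),\qquad\omega_k=\frac1H\sum_{l=1}^H(w_{k-l}-w_k).$$
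Weak convexity gives $-\langle\mathbf h_k,D\mathbf x_k\rangle\le F(\mathbf x_{k-H})-F(\mathbf x_k)+\frac12\|D\mathbf x_k\|^2$. Average this and divide by $\alpha H$:
$$Q\le\frac{\operatorname{avg}\big(F(\mathbf x_{k-H})-F(\mathbf x_k)\big)}{\alpha H}+[\bar h][\omega]+\frac{\operatorname{avg}\langle\mathbf p_k,D\mathbf e_k\rangle}{\alpha H}+\frac{[D\mathbf x]^2}{2\alpha H}.\tag{19}$$
We bound the four terms in order.

*First term.* The sum telescopes to $\sum_{k=T-H}^{T-1}\big(f(x^{(0)})-F(\mathbf x_k)\big)$. By (9) and (7), the term is at most
$$\frac{\Delta+SM+2UM}{\alpha T}\le\epsilon^2+\frac{SM}N+2UM.$$

*Second term.* We have $w_{k+1}-w_k=-\alpha w_k-\eta\bar h_k-\eta\bar\xi_k$. Sum at most $H$ such increments, and use noise orthogonality, (18) and $\alpha H\le1$:
$$[\omega]\le H\big(\alpha[w]+\eta[\bar h]\big)+\eta\sigma\sqrt{H/n}\le2\eta\big(H[\bar h]+\sigma\sqrt{H/n}\big).$$
Hence $[\bar h][\omega]\lesssim\eta HU^2+\epsilon^2$.

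*Third term.* Define the slow part of the heterogeneity by $\mathbf c_0=\mathbf p_0$ and $\mathbf c_{k+1}=\mathbf c_k+\alpha(\mathbf p_k-\mathbf c_k)$. Equivalently,
$$\mathbf c_k=\sum_{l\ge1}\alpha\beta^{l-1}\mathbf p_{\max\{k-l,0\}}.$$
Then $|\mathbf c_k|\le S$ for $k<T$, and (17) gives $[\mathbf p-\mathbf c]\le G+2M+[w]\le2U$. Summation by parts yields
$$\sum_{k=0}^{T-1}\langle\mathbf c_k,D\mathbf e_k\rangle=-\sum_{k=H}^{T-1}\langle\mathbf c_k-\mathbf c_{k-H},\mathbf e_{k-H}\rangle+\sum_{k=T-H}^{T-1}\langle\mathbf c_k,\mathbf e_k\rangle.$$
Here $\mathbf c_k-\mathbf c_{k-H}=\alpha\sum_{l=1}^H(\mathbf p_{k-l}-\mathbf c_{k-l})$. Therefore $\operatorname{avg}\langle\mathbf c_k,D\mathbf e_k\rangle\le2\alpha HUM+HSM/T$. Adding the contribution of $\mathbf p-\mathbf c$, the third term is at most
$$2UM+\frac{SM}N+\frac{2U[D\mathbf e]}{\alpha H}.$$

*Fourth term.* We have $[D\mathbf x]^2\le(\alpha H)^2[w]^2+[D\mathbf e]^2$ and $[D\mathbf e]\le2U$. By (12), this term is at most
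$$\frac Q2+\eta[\bar g]^2+\frac{U[D\mathbf e]}{\alpha H}.$$

Finally, Lemma 3, Young's inequality and $\kappa\le H^2$ give
$$\frac{U[D\mathbf e]}{\alpha H}\lesssim\eta HU^2+\frac{\eta U\kappa S}{\sqrt{HT}}\le2\eta HU^2+\frac{\eta\kappa S^2}T\le2\eta HU^2+\frac{\gamma\kappa S^2}N.$$
Insert these bounds and (11) into (19), and move $Q/2$ to the left. $\blacksquare$

### B.5 Proof of the convergence theorem

Lemma 3, the second claim of Lemma 2, the bound $Y\ge\epsilon$ and (6) give
$$M+\gamma\kappa S\lesssim\gamma\big(\sigma+\kappa(B+\Gamma)\big)\frac{Y+M}\epsilon\le c\,\frac\epsilon\Gamma\,(Y+M).$$
For small enough $c$, it follows that
$$M\le Y,\qquad M+\gamma\kappa S\lesssim c\,\frac\epsilon\Gamma\,Y.$$
Consequently $U\le2(\Gamma/\epsilon)Y$. Also $S\lesssim NY$, by Lemma 2 and (7). With (6), we obtain
$$UM+\eta HU^2+\frac{S(M+\gamma\kappa S)}N\lesssim cY^2.$$
Lemmas 2 and 4 now give $Y^2\le C_1(\epsilon^2+cY^2)$ for an absolute constant $C_1$. Taking also $c\le1/(2C_1)$ yields $Y^2\le2C_1\epsilon^2$.

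Since $\nabla\varphi$ is $6$-Lipschitz and $\nabla\varphi(z_k)=2r_k$, we conclude that $\mathcal R_T\le(2[r]+6[w])^2\le72C_1\epsilon^2$. $\blacksquare$

## Appendix C Proof of Theorem 2

We keep $\alpha$, $s_j$, $\kappa$ and $[\cdot]$ from Appendix B, but $L$ is general again and $|\cdot|$ is the absolute value. The letters $a,p,r,v$ are redefined. We use that $s_j$ is nondecreasing, that $s_j/j$ is nonincreasing, and that $s_j\le\min\{j,1/\alpha\}$.

### C.1 The instance

Set
$$a=10^4\epsilon,\quad r=\frac{16a}L,\quad R=\frac\Delta a,\quad\lambda=\frac{a^2}\Delta,\quad R_0=\sqrt{\frac\Delta L},$$
$$\Gamma'=\max\{a,G/8\},\qquad B'=b+\delta R/4.$$
Then $\Gamma'$ and $B'$ are within absolute factors of $\Gamma$ and $B$. For suitable $c_0$ and $C_0$, we have $\lambda\le L/4$ and $B'\ge2\Gamma'$.

Let $\psi(0)=0$ and $\psi'(t)=\min\{1,\max\{0,t/(ar)\}\}$. In coordinates $(p,u,v,y)$, with $x^{(0)}=0$, define
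$$q(v,y)=\psi(\Gamma'v-ay)+\psi(-\Gamma'v-ay),$$
$$f=\frac L2(p-R_0)^2+\frac\lambda2(u-R)^2+\frac L8y^2+q(v,y),\qquad f_i=f-(-1)^i\Big(b+\frac{\delta u}4\Big)v.$$
The coordinate $p$ rules out small learning rates. With a large learning rate, the nodes separate along $v$ once $u$ is near $R$, and this pushes $y$ away from its optimum.

**The assumptions hold.** The function $f$ is convex, with $f(0)=\Delta$ and $\min f=0$. Condition (2) is immediate. The function $f_i-q$ is quadratic, with curvature $L$ in $p$ and a Hessian block of norm at most $L/2$ in $(u,v,y)$.

The function $q$ is convex, with $|\partial_vq|\le\Gamma'$ and $|\partial_yq|\le2a$. If $\Gamma'=a$, then $q$ is $L/4$-smooth. Otherwise $\|\nabla q\|\le G/2$. In both cases A.1 holds.

**The iterates.** The reflection $v\mapsto-v$ exchanges the even and odd costs. Hop $1$ averages nodes of opposite parity, and all other hops preserve parity. By induction, even nodes hold $(p_k,u_k,v_k,y_k)$ and odd nodes hold $(p_k,u_k,-v_k,y_k)$.

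By symmetry, the proximal point of $\bar x_k$ has $v=0$, where $f$ is separable. For a $\mu$-strongly convex function of one variable, the derivative of the envelope has magnitude at least $\frac{2L\mu}{2L+\mu}$ times the distance to the minimizer. Therefore $\mathcal R_T\le\epsilon^2$ implies
$$[p-R_0]\le\frac{3\epsilon}{2L},\qquad[u-R]\le2\cdot10^{-4}R,\qquad[y]\le\frac{8\epsilon}L.\tag{20}$$
Assume (20) from now on.

### C.2 A small learning rate is slow

Let $k_0$ be the first $k$ with $\gamma Lks_k>1/2$. By (15),
$$p_k=\gamma L\sum_{t<k}s_{k-1-t}(R_0-p_t).$$
Induction gives $0\le p_k\le R_0/2$ for $k<k_0$. By (20), $\min\{k_0,T\}\le9T\epsilon^2/(L\Delta)<T$. Hence
$$\gamma LTs_T>\frac12,\qquad T\ge\frac{L\Delta}{9\epsilon^2}k_0,\qquad k_0\ge\max\Big\{\frac1{\sqrt{2\gamma L}},\frac\alpha{2\gamma L}\Big\}.\tag{21}$$

### C.3 A large learning rate is biased

We claim that
$$\gamma\kappa\Gamma'B'<128\,ar.\tag{22}$$
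Suppose otherwise. For $k\ge1$, let $\ell=(k-1)\bmod\tau$. Hop $1$ resets the $v$-components of both the models and the momenta to zero. So
$$v_k=\gamma\sum_{j=1}^{\ell-1}s_j\pi_{k-1-j},\qquad\pi_t=b+\frac{\delta u_t}4-\partial_vq(v_t,y_t)\ge\frac{B'}2-\frac\delta4|u_t-R|.$$
If $\ell\ge\tau/2$, then $\ell\ge2$ because $\tau\ge3$. In that case $\sum_{j<\ell}s_j\ge\frac{\ell(\ell-1)}{2\tau}s_\tau\ge\kappa/16$, and so
$$v_k\ge\frac{\gamma\kappa B'}{32}-o_k,\qquad o_k=\frac{\gamma\delta}4\sum_{j=1}^{\ell-1}s_j|u_{k-1-j}-R|.$$
By (20) and Minkowski's inequality, $[o]\le2\cdot10^{-4}\gamma\kappa B'$.

Since $T\ge4\tau$, at least $\lfloor T/(4\tau)\rfloor\lfloor\tau/2\rfloor\ge T/24$ times in $[1,T/4]$ have $\ell\ge\tau/2$. By Chebyshev's inequality, fewer than $T/48$ times have $o_k>\gamma\kappa B'/64$ or $y_k>r$. Thus at least $T/48$ times $t\le T/4$ satisfy
$$\Gamma'v_t-ay_t\ge2ar-ar=ar.$$
At those times, every node has $-\partial_yf_i\ge a-Ly_t/4$. At all other times, $-\partial_yf_i\ge-Ly_t/4$.

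For $T/2+1\le k<T$ and $t\le T/4$, we have $s_{k-1-t}\ge s_T/4$. So (15), (20) and (21) give
$$y_k\ge\gamma Ts_T\Big(\frac a{192}-\frac L4[y]\Big)\ge50\,\epsilon\,\gamma Ts_T>\frac{25\epsilon}L.$$
There are at least $T/4$ such $k$. Hence $[y]>12\epsilon/L$, which contradicts (20). This proves (22).

### C.4 Combining the two bounds

Let $Z=\Gamma B/\epsilon^2\ge1$. Inequality (22) says that $1/(\gamma L)\gtrsim\kappa Z$. By (21),
$$T\gtrsim\frac{L\Delta}{\epsilon^2}\big(\sqrt{\kappa Z}+\alpha\kappa Z\big),\qquad\alpha\kappa=\tau(1-\beta^\tau)\ge\frac\tau2\min\{1,\alpha\tau\}.$$
If $\alpha\tau\le1$, then $\kappa\ge\tau^2/2$. Otherwise $\alpha\kappa Z\ge\tau\sqrt Z/2$. In both cases the bracket is at least an absolute multiple of $\tau\sqrt Z+\tau(1-\beta^\tau)Z$, which proves the theorem. $\blacksquare$
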